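# Which class wins? A short proof of the moment formula for multi-class accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recognition system faces more competition for each query as its database grows. How does its accuracy depend on the number of classes? For classifiers that score each class separately, Zheng, Achanta and Benjamini showed that the expected accuracy on $k$ classes is the $(k-1)$th moment of a *conditional accuracy distribution*. This note proves their theorem by measuring a Cartesian product, without first disposing of ties or reducing to one class by symmetry. The same argument gives the exact accuracy when ties occur. It keeps the product rule for independent classes used in earlier proofs, and an example shows that the theorem contains that step as a special case.

## 1 Introduction

A face recognizer may be tested on a hundred people and then deployed on ten thousand. To predict its performance, one needs a description of the classifier that does not depend on the number of classes. Zheng, Achanta and Benjamini (2016), henceforth ZAB, found a random variable $U\in[0,1]$ for which the expected $k$-class accuracy is

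$$p_k=\mathbf E[U^{k-1}]. \tag{1}$$

This is their main result, the first of two statements numbered Theorem 3.1 in their manuscript.

The proof below asks which lists of rivals lose to a given class on a given query. These lists form a product set, whose probability can be written down at once. Section 2 describes the model, and Section 3 gives the proofs.

### 1.1 Earlier proofs

Fixing the correct answer and multiplying over independent rivals is a classical idea. It appears in random coding (Shannon 1948) and in forced-choice detection (Green and Swets 1966). The closest proofs of (1) and its extensions fall into two groups.

The first group excludes ties. ZAB replace correct classification by a strict comparison of scores, reduce to class 1 by symmetry, and then condition and factor. Zheng, Achanta and Benjamini (2018) prove an equivalent formula through the probability integral transform and the Beta law of a maximum. Slavutsky and Benjamini (2021) recover (1) from that formula.

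The second group, from coding theory, allows ties. Polyanskiy, Poor and Verdú (2010, Theorem 15) sum over the number of tied rivals. A binomial identity then gives a closed form (Honda 2017, equation (8)). The shortest earlier proof I know is that of Elkayam and Feder (2026, Theorem 8). They attach a uniform random variable, or *dither*, to each candidate and order the score–dither pairs lexicographically. They then reduce to the first candidate by symmetry, condition and factor. Their closed form requires integrating out the dither.

The proof here keeps only the conditioning and the product rule. **For the tie-free identity, the gain is modest.** Two preliminary reductions disappear, but the central idea is the old one. A reader who regards those reductions as free will find this proof level with the shortest known one. The gain is larger when ties occur, since one product set replaces the binomial sum or the dither integral.

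The formula with ties is not new. Nor is the device of giving candidates priority by index, which Polyanskiy, Poor and Verdú use for their dependence-testing bound.

## 2 The recognition problem

Draw a species $X$ from $p(x)$. Given $X$, draw a training sample $S(X)$ and an independent query $Y$ from $p(y|X)$. Call $Z=(X,S(X))$ a *class*, and let $\pi$ be its law. The $k$-class problem consists of independent copies $(Z_1,Y_1),\dots,(Z_k,Y_k)$ of $(Z,Y)$.

Only the fact that these pairs are i.i.d. will be used. Classes and queries may therefore take values in arbitrary measurable spaces.

### 2.1 Scoring rules

A *scoring rule* is a measurable real function $q(z,y)$, written $\mathcal Q(x,S(x))(y)$ by ZAB. The classifier returns an index

$$f(y)\in\operatorname*{argmax}_{1\le j\le k}q(Z_j,y).$$

Its choice among maximizers may depend measurably on the query, the classes and an independent random seed.

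## 3 Prediction extrapolation

### 3.1 Problem formulation

The quantity to be computed is the expected accuracy

$$p_k=\frac1k\sum_{i=1}^k\Pr[f(Y_i)=i],$$

where the probabilities include the randomness of the species and the training data.

### 3.2 Conditional accuracy

For a class $z$ and a query $y$, consider the rivals that score lower and those that score no higher:

$$A=\{z':q(z',y)<q(z,y)\},\qquad B=\{z':q(z',y)\le q(z,y)\}.$$

Put $u(z,y)=\pi(A)$ and $\bar u(z,y)=\pi(B)$, and define

$$U=u(Z,Y),\qquad \bar U=\bar u(Z,Y).$$

The variable $U$ is ZAB's conditional accuracy. Call the model *tie-free* if $U=\bar U$ almost surely, meaning that an independent rival ties with the true class with probability zero.

The only background result needed is Tonelli's theorem: the product measure of a measurable set is the integral of the measures of its sections, and the integrand is measurable. Throughout, $0^0=1$.

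**Theorem 3.1 (ZAB).** *In a tie-free model, $p_k=\mathbf E[U^{k-1}]$ for every $k\ge1$. If ties are counted as errors, the same identity holds in every model.*

**Proof.** Fix any $i$ and the value $(z,y)$ of $(Z_i,Y_i)$. The other classes form an independent list $W$ with law $\pi^{\otimes(k-1)}$. Class $i$ is the only maximizer exactly when $W\in A^{k-1}$, and is a maximizer exactly when $W\in B^{k-1}$. These sets have measures $u(z,y)^{k-1}$ and $\bar u(z,y)^{k-1}$, so integrating over $(z,y)$ gives

$$\mathbf E[U^{k-1}]\le\Pr[f(Y_i)=i]\le\mathbf E[\bar U^{k-1}].$$

The left side is the probability of winning without a tie, and in a tie-free model the two ends are equal. Average over $i$. □

This covers both ways of reading ZAB's theorem. Their displayed calculation uses strict inequalities, and so counts ties as errors. Their arXiv version assumes that $q(Z,y)$ has no atoms for each fixed $y$, which implies that the model is tie-free.

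The tie condition printed in their manuscript is different: it compares two queries under one class. That condition is not enough for an argmax classifier. Take $Y$ standard normal and independent of $Z$, and let $q(z,y)=y$. Two independent queries almost surely receive different scores, but $U=0$ and $p_k=1/k$. The next theorem handles such cases.

**Theorem 3.2.** *Suppose that ties go to the smallest index, or are broken uniformly at random. Then, in every model,*

$$p_k=\frac1k\sum_{i=1}^k\mathbf E\big[U^{i-1}\bar U^{k-i}\big]. \tag{2}$$

**Proof.** Fix $(Z_i,Y_i)$. Class $i$ is the first maximizer exactly when the list of other classes lies in $A^{i-1}\times B^{k-i}$, a set of measure $u^{i-1}\bar u^{k-i}$. Integrating and averaging over $i$ gives (2).

Any other fixed priority order only permutes the terms. A uniformly random priority order selects uniformly among the maximizers, so (2) holds for that rule too. □

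Where $U<\bar U$, the geometric sum in (2), divided by $k$, equals

$$\frac{\bar U^k-U^k}{k(\bar U-U)},$$

which is the closed form in Honda (2017).

Formula (2) also shows that the tie-free hypothesis is sharp. Each product $U^{i-1}\bar U^{k-i}$ is at least $U^{k-1}$. For $k\ge2$, the first product is strictly larger wherever $U<\bar U$. Thus, under either rule in Theorem 3.2 and for any given $k\ge2$, identity (1) holds if and only if the model is tie-free.

The application to ZAB's *separable* classifiers follows directly. In a tie-free model, any classifier $g$ satisfies

$$\left|\frac1k\sum_{i=1}^k\Pr[g(Y_i)=i]-\mathbf E[U^{k-1}]\right|\le\frac1k\sum_{i=1}^k\Pr[g(Y_i)\ne f(Y_i)],$$

because the success of $g$ can differ from that of $f$ only when their answers differ. Separability, with $f$ as the approximating classifier, says that the right side tends to zero as the database grows. At each stage, $U$ is computed with the current training size.

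### 3.3 What the moment formula contains

Apart from set inclusions, the proof of Theorem 3.1 uses one identity. Let $s\sim\alpha$ and $t_2,\dots,t_k\sim\beta$ be independent. Let $D$ be a measurable set of pairs, with sections $D_s=\{t:(s,t)\in D\}$. The identity is

$$\Pr[(s,t_j)\in D\text{ for }j=2,\dots,k]=\int\beta(D_s)^{k-1}\,d\alpha(s). \tag{3}$$

It was applied with $s=(Z_i,Y_i)$, $\beta=\pi$, and sections $A$ or $B$. One might hope that classification has extra structure that makes (1) easier than (3). In fact, every instance of (3) is an instance of (1).

**Theorem 3.3.** *For any probability measures $\alpha,\beta$ and measurable set $D$, there is a tie-free model in which the two sides of (1) are the two sides of (3).*

**Proof.** Let $Z=(s,t,\xi)$ have law $\alpha\otimes\beta\otimes\mathrm{Unif}[0,1]$, and let $Y=Z$. For $z'=(s',t',\xi')$ and $y=(s,t,\xi)$, define

$$q(z',y)=\begin{cases}-|\xi'-\xi|&\text{if }(s,t')\in D,\\ \phantom{-}|\xi'-\xi|&\text{otherwise.}\end{cases}$$

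The true class scores zero. Almost surely, an independent rival has a nonzero score, which is negative exactly when $(s,t')\in D$. The model is therefore tie-free, $U=\beta(D_s)$, and each $\Pr[f(Y_i)=i]$ equals the left side of (3). □

This is not a formal lower bound on the length of a proof. It does show that any proof of Theorem 3.1 in this generality also proves the one identity retained here.

The example also yields ZAB's Theorem 3.2, that every probability law $\nu$ on $[0,1]$ is a conditional accuracy distribution. Take $\alpha$ and $\beta$ uniform on $(0,1)$, let $H$ be the quantile function of $\nu$, and set $D=\{(s,t):t<H(s)\}$. Then $U=H(s)$ has law $\nu$.

## References

Elkayam, N., and Feder, M. (2026). "A pairwise-error-probability framework for one-shot information theory." arXiv:2608.06577.

Green, D. M., and Swets, J. A. (1966). *Signal Detection Theory and Psychophysics.* Wiley.

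Honda, J. (2017). "Comprehensive analysis on exact asymptotics of random coding error probability." arXiv:1707.04401.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010). "Channel coding rate in the finite blocklength regime." *IEEE Transactions on Information Theory*, 56(5), 2307–2359.

Shannon, C. E. (1948). "A mathematical theory of communication." *Bell System Technical Journal*, 27, 379–423 and 623–656.

Slavutsky, Y., and Benjamini, Y. (2021). "Predicting classification accuracy when adding new unobserved classes." *ICLR.* arXiv:2010.15011.

Zheng, C. Y., Achanta, R., and Benjamini, Y. (2016). "How many faces can be recognized? Performance extrapolation for multi-class classification." Manuscript, whose numbering is followed here. A different version is arXiv:1606.05228.

Zheng, C., Achanta, R., and Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *Journal of Machine Learning Research*, 19. arXiv:1712.09713.
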